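# Cross-fitted semi-supervised inference: sharp rates for the coverage error

Claude

*Autonomous unpublished manuscript*

## Summary

Cross-fitted confidence intervals for the mean of an outcome are asymptotically valid however slowly the outcome model is learned. We determine what slow learning costs in coverage. We study the interval of Zhang & Bradic (2022) with $n$ labeled and at least $n$ unlabeled observations, under fourth-moment and nondegeneracy conditions.

With one partition into $K$ folds, the worst coverage error over learners with root mean squared error $a$ is of order $\min\{K^{3/4}a,(Ka^2)^{1/3},1\}$, up to an additive $(K/n)^{1/2}$. For fixed $K$, a permutation-invariant linear learner undercovers by order $a$ in a correctly specified Gaussian model, although the variance grows by only $O(a^2)$.

Suppose next that $K$ is fixed and that the learner's error has fourth moment at most $a^4\le 1$ and is orthogonal to the residual. Averaging over $S$ random partitions then has worst-case coverage error of exact order $aS^{-1/2}+a^2+n^{-1/2}$. A two-fold example shows that taking the median does not remove the first-order term. The lower bounds for growing $K$, and for growing $S$ with $K\ge3$, let the learner see the fold labels.

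*Keywords:* Berry–Esseen bound; Coverage error; Cross-fitting; Repeated sample splitting; Stein's method.

## 1. Introduction

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, and let $(X_i)_{i=n+1}^{n+m}$ be further independent copies of $X$. Zhang & Bradic (2022) estimate $\theta=E(Y)$ by $K$-fold cross-fitting of an outcome model. Their Wald interval is asymptotically valid as soon as the error $a$ of the fitted model tends to zero, at any rate. The intended applications are those in which $a$ is much larger than $n^{-1/2}$, so it matters how the coverage depends on $a$. Their experiments also ask whether the random partition should be repeated, and find that repetition helps highly nonlinear learners.

The variance suggests a reassuring answer. For linear projections, and for correctly specified models, the estimator is unbiased and its variance exceeds the oracle value by a factor $1+O(a^2)$. One might expect the coverage error to be $O(a^2+n^{-1/2})$ too.

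Our main contribution is to show that it is not, and to find the correct order. Learners trained on different folds can oscillate in step, so that together they respond to the overall mean of the outcomes, which none of them observes. This produces undercoverage of order $a$. We give matching upper and lower bounds, first in $K$ and then in the number $S$ of partitions. For example, under the conditions of §3 with $a=n^{-1/4}$, one partition gives worst-case error of order $n^{-1/4}$. To restore the parametric rate, of order $n^{1/2}$ partitions are necessary and sufficient.

Most results on cross-fitting are limit theorems. Chernozhukov et al. (2018) propose the mean and the median over repeated partitions, and Fava (2025) proves asymptotic normality with a growing number of repetitions. Bayle et al. (2020), Velez (2026) and Fava (2026) obtain normal limits under stability conditions, which we do not impose. The closest finite-sample result is that of Chernozhukov et al. (2023). It controls the remainder by a tail inequality, a route that yields a fractional power of $a$; Chebyshev's inequality gives $a^{2/3}$. The bounds of Chen & Shao (2007) for nonlinear statistics require control of leave-one-out differences. For $U$-statistics of fixed order, Bentkus et al. (2009) approximate the distribution with an error proportional to the variance of the nonlinear part, up to logarithms. Our averaged statistic has order proportional to $n$, and our bound has no logarithm.

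Two recent preprints, arXiv:2612.42377 and arXiv:2612.43100, study the worst-case variance of cross-validation through Hoeffding decompositions. Our count of Hoeffding components and our product learner are devices of the same kind. To our knowledge, the sharp coverage rates below are new.

## 2. Coverage with a single partition

### 2.1. From consistency to coverage

Throughout, $m\ge n$, the integer $K\ge2$ divides $n$ and $m$, and $n/K\ge2$. Put $\tau=n/(n+m)$. Partition the labeled and the unlabeled indices uniformly at random into equal folds $I_k$ and $I_k'$, and let $J_k=I_k\cup I_k'$.

A *learner* produces functions $\hat g^{(-k)}$ from $k$, the partition and the labeled observations outside $I_k$. It is *symmetric* if it applies one fixed rule to the unordered training sample. For $i\in J_k$, write $\hat g_i=\hat g^{(-k)}(X_i)$ and $\hat h_i=\hat g_i-|J_k|^{-1}\sum_{j\in J_k}\hat g_j$. The estimator and variance estimator of Zhang & Bradic (2022) are

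$$
\hat\theta=\frac1{n+m}\sum_{i=1}^{n+m}\hat g_i+\frac1n\sum_{i=1}^n(Y_i-\hat g_i),\qquad
\hat V=\frac1n\sum_{i=1}^n\hat\varepsilon_i^2+\tau\Big(\frac1{n+m}\sum_{i=1}^{n+m}\hat h_i^2+\frac2n\sum_{i=1}^n\hat h_i\hat\varepsilon_i\Big),
$$

where $\hat\varepsilon_i=Y_i-\hat\theta-\hat h_i$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The interval $\mathrm{CI}$ is closed, with endpoints $\hat\theta\pm z(\hat V/n)^{1/2}$, and its coverage error is

$$
\mathrm{err}=\mathrm{pr}(\theta\in\mathrm{CI})-(1-\alpha).
$$

Let $g^*$ be the deterministic target of the learner; it need not equal $E(Y\mid X)$. Additive constants in $\hat g^{(-k)}$ do not affect the interval, so we take $E\{g^*(X)\}=\theta$. Put $h^*=g^*-\theta$ and $\varepsilon=Y-g^*(X)$. Let $e_k$ be $g^*-\hat g^{(-k)}$, centered under $P_X$, and define

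$$
n^{1/2}(\xi_i,\zeta_i)=\begin{cases}\big(\varepsilon_i+\tau h^*(X_i),\ (1-\tau)e_k(X_i)\big),&i\in I_k,\\ \big(\tau h^*(X_i),\ -\tau e_k(X_i)\big),&i\in I_k'.\end{cases}
$$

Since $(1-\tau)n=\tau m$,

$$
n^{1/2}(\hat\theta-\theta)=W+\Delta,\qquad W=\sum_i\xi_i,\qquad\Delta=\sum_i\zeta_i. \tag{1}
$$

In the following conditions, $(X,Y)$ is a new observation and $M\ge3$ is a constant.

**Condition 1.** The units are such that $\mathrm{var}(W)=1$. Moreover, $E\{\varepsilon^4+h^*(X)^4\}\le M$ and $E[\{\varepsilon+\tau h^*(X)\}^2]\ge1/M$.

**Condition 2.** For each $k$, $E\{e_k(X)^2\}\le a^2$.

**Condition 3.** For each $k$, $E\{e_k(X)^4\}\le a^4$, and $E\{\varepsilon e_k(X)\mid e_k\}=0$ almost surely.

The orthogonality in Condition 3 holds for every linear learner when $g^*$ is the population linear projection, even if the linear model is wrong. It holds for every learner when $g^*(X)=E(Y\mid X)$. Using $(1-\tau)n=\tau m$ again, it implies

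$$
\sum_{i\in J_k}E(\xi_i\zeta_i\mid\text{partition, data outside }J_k)=0. \tag{2}
$$

Thus, under Conditions 1 and 3, $n\,\mathrm{var}(\hat\theta)=1+E(\Delta^2)\le1+Ka^2$.

### 2.2. First-order undercoverage

Let $P_0$ be the model in which $X\sim N(0,I_d)$ and $Y\sim N(0,1)$ are independent, with $g^*=0$. Write

$$
A_k=n^{-1/2}\sum_{i\in I_k}Y_i,\qquad Z_k=(K/n)^{1/2}\sum_{i\in I_k}X_i,
$$

and put $A_{-k}=\sum_{l\ne k}A_l$ and $Z_{-k}=(K-1)^{-1/2}\sum_{l\ne k}Z_l$. For $d=1$, consider the symmetric linear learner with slope

$$
\hat\beta^{(-k)}=\frac a2\,Z_{-k}\cos\Big(\frac{\omega A_{-k}}{K-1}+\frac tK\Big). \tag{3}
$$

**Theorem 1.** *There are positive constants $a_0,c,C$, depending only on $\alpha$ and $K$, with the following property. For $0<a\le a_0$, there exist $\omega$ and $t$ such that, under $P_0$, the learner (3) satisfies Condition 3 and*

$$
\mathrm{err}\le-ca+Cn^{-1/2}.
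$$

The $K$ phases in (3) add up to $\omega W+t$. Each fold's contribution to $\Delta$ is conditionally centered, but the conditional law of their sum oscillates with $W$. When $\omega$ is of order $1/a$, this moves probability of order $a$ across the endpoints of the interval.

The theorem limits what can be deduced from a convergence rate. It does not say that a particular method, such as the lasso, behaves in this way.

### 2.3. The number of folds

Let $\mathcal C(a,K)$ be the supremum of $|\mathrm{err}|$ over all dimensions, distributions and learners satisfying Conditions 1 and 2. Define

$$
\psi(a,K)=\min\{K^{3/4}a,\ (Ka^2)^{1/3},\ 1\}.
$$

**Theorem 2.** *There are positive constants $c,C,n_0$, depending only on $\alpha$ and $M$, such that for $a>0$ and $n\ge n_0$,*

$$
c\,\psi(a,K)\le\mathcal C(a,K)\le C\{\psi(a,K)+(K/n)^{1/2}\}.
$$

The upper bound needs neither stability nor orthogonality. When $K=o(n)$, the interval is uniformly valid over this class if and only if $Ka^2\to0$.

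The rate changes at $a=K^{-5/4}$. Above this point the Chebyshev bound is sharp, and below it the error is linear in $a$. The factor $K^{3/4}$ has two sources. Correlation between the folds contributes $K^{1/2}$. In addition, each learner knows $W$ to within about $K^{-1/2}$ and can concentrate its error on a window of that width, which contributes $K^{1/4}$. For large $K$, our lower bound uses a linear learner that sees the fold labels, in dimension $3^K$.

## 3. Beyond a single partition

### 3.1. Averaging over partitions

Apply the same learner to $S$ independent random partitions, obtaining $(\hat\theta_s,\hat V_s)$ for $s=1,\dots,S$. Consider the interval $\tilde\theta\pm z(\tilde V/n)^{1/2}$, where

$$
\tilde\theta=S^{-1}\sum_s\hat\theta_s,\qquad\tilde V=S^{-1}\sum_s\{\hat V_s+\kappa n(\hat\theta_s-\tilde\theta)^2\}.
$$

We allow any $\kappa\in[0,1]$. This covers Model 6 of Zhang & Bradic (2022) under either scaling of the between-partition term. Let $\mathcal C_S(a,K)$ be the supremum of $|\mathrm{err}|$ for this interval under Conditions 1 and 3.

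**Theorem 3.** *There are positive constants $c,C,n_0$, depending only on $\alpha$, $M$ and $K$, such that for $0<a\le1$, $S\ge1$ and $n\ge n_0$,*

$$
c\,(aS^{-1/2}+a^2+n^{-1/2})\le\mathcal C_S(a,K)\le C\,(aS^{-1/2}+a^2+n^{-1/2}).
$$

*If $K=2$ or $S=1$, the lower bound also holds for the supremum over symmetric learners.*

Repetition therefore improves the order of the coverage error, even for discontinuous and unstable learners. When $a\ge n^{-1/4}$, of order $a^{-2}$ partitions are necessary and sufficient for a worst-case error of $O(a^2)$. No number of partitions does better. For symmetric learners with $K\ge3$, we leave the sharp dependence on $S$ open.

### 3.2. From the mean to the median

The median rule of Chernozhukov et al. (2018) replaces both averages in §3.1 by medians. Let $q_S$ be the expected median of $S$ independent $\chi_1^2$ variables, so that $q_S\to0.4549\ldots$ as $S\to\infty$.

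**Proposition 1.** *Let $K=2$, let $S$ be odd and fixed, and let $m/n\to\infty$. Under $P_0$ with $d=1$, the symmetric learner $\hat\beta^{(-k)}=-(2^{1/2}a/3)Z_{-k}A_{-k}$ satisfies Condition 3. For the median rule,*

$$
\limsup_{n\to\infty}\mathrm{err}\le-\tfrac13z\phi(z)(1-q_S)\,a+O(a^{3/2}),\qquad a\to0.
$$

The first-order coefficient does not vanish as $S$ grows. No oscillation is needed here: the partition noise is skewed, so its median differs from its mean.

## Supplementary material

### A. Notation

Put $\delta=n^{-1/2}$ and $\nu=a^2+\delta$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $E(U;\mathcal G)=E(U1_{\mathcal G})$. Constants may depend on $\alpha$, $M$ and $K$. In Lemma 1 and in the proof of Theorem 2 they do not depend on $K$. Condition 1 gives $\sum_iE\xi_i^4\le C\delta^2$ and $\sum_iE|\xi_i|^3\le C\delta$, with $C$ depending only on $M$.

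*Blocks.* A nonnegative variable is *$\gamma$-detached* if it is a function of the partition and of the observations outside a set $G$ of at least $\gamma n$ labeled indices, where $G$ is determined by the partition. *Detached* means $1/(3K)$-detached.

Split each $J_k$ into two blocks, each with at least $n/(3K)$ labeled indices. For a block $B$, let $\Delta_B=\sum_{i\in B}\zeta_i$. Its summands do not involve the other block of the same fold. Given the partition and the training data, they are independent and centered. Hence $|\Delta_B|$ is detached and

$$
\Delta^2\le2K\sum_B\Delta_B^2,\qquad\sum_BE\Delta_B^2=E\|\zeta\|^2\le a^2. \tag{A1}
$$

Under Condition 3, we also have $\|\Delta_B\|_4\le Ca$.

*Differences.* Let $O_i$ be the $i$th observation and $O_i'$ an independent copy. For a function $U$ of the data, let $U^{(i)}$ result from replacing $O_i$ by $O_i'$, and put $D_iU=U-U^{(i)}$. With $E'$ integrating over the copies, define

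$$
\Gamma(U_1,U_2)=\tfrac12\sum_iE'(D_iU_1\,D_iU_2),\qquad\Gamma(U)=\Gamma(U,U).
$$

Write $U=\sum_QU_Q$ for the Hoeffding decomposition and $U_{[j]}=\sum_{|Q|=j}U_Q$. Then $E\Gamma(U_1,U_2)=\sum_jjE(U_{1[j]}U_{2[j]})$. If $t_i$ is an antisymmetric function of $(O_i,O_i')$, exchanging the two gives

$$
E(t_iD_iU)=2E(t_iU). \tag{A2}
$$

*The Gaussian model.* Under $P_0$, the variable $W=\sum_kA_k$ is standard normal. It is independent of the collection $\mathcal R$ of residuals $Y_i-\bar Y$, covariates and partitions. Put $H_k=A_k-W/K$, which is a function of $\mathcal R$.

Let $Z_k'$ be $(n/K)^{1/2}$ times the average covariate over $I_k'$. Its coordinates have variance $n/m\le1$. For a linear learner,

$$
\Delta=-(1-\tau)K^{-1/2}\sum_k\hat\beta^{(-k)\mathrm T}(Z_k-Z_k'). \tag{A3}
$$

Both $\Delta$ and $\hat V$ are functions of $\mathcal R$ and the slopes.

With $S$ partitions, $\Delta_s$ denotes the remainder in (1) for the $s$th partition, and $\tilde\Delta=S^{-1}\sum_s\Delta_s$.

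### B. Auxiliary lemmas

**Lemma 1.** *Let Condition 1 hold.*

*(i) If $U$ is $\gamma$-detached and $J$ is an interval, then $E(U;W\in J)\le C\gamma^{-1/2}(|J|+\delta)EU$.*

*(ii) Let $F,R$ be random variables and $\mathcal G$ an event. Suppose that, for all $h\ge\delta$,*

$$
\mathrm{pr}(|F-x|\le h,\mathcal G)\le Ch,\qquad E(R^2;|F-x|\le h,\mathcal G)\le s^2h.
$$

*Then $\mathrm{pr}(|F-x|\le|R|,\mathcal G)\le(C+4)(s+\delta)$.*

*Proof.* For (i), condition on everything outside $G$. Apply the Berry–Esseen theorem to $\sum_{i\in G}\xi_i$, whose variance is at least $\gamma/M$.

For (ii), take $h=s+\delta$ and use Markov's inequality on each shell $2^lh<|F-x|\le2^{l+1}h$, $l\ge0$. The total is at most $Ch+4s^2/h$. ∎

**Lemma 2.** *Let $\mu_k=|J_k|^{-1}\sum_{i\in J_k}(h^*-e_k)(X_i)$. Then $\hat V=\|\xi+\zeta+r\|^2$ for a vector $r$ with*

$$
\|r\|\le\delta|W+\Delta|+\Big(K^{-1}\sum_k\mu_k^2\Big)^{1/2}. \tag{B1}
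$$

*Under Conditions 1 and 3 with $a\le1$, the variable $|\hat V-1|+\Delta^2$ is bounded by a sum of at most $C$ detached variables, each of $L^2$ norm at most $C\nu$. Moreover, $\|\tilde V-1\|_2\le C\nu$ and $E\hat V=1+E\|\zeta\|^2+O(\delta^2)$.*

*Proof.* Completing the square gives

$$
\hat V=n^{-1}\sum_{i\le n}(\hat\varepsilon_i+\tau\hat h_i)^2+n^{-1}\sum_{i>n}\tau^2\hat h_i^2.
$$

The first assertion follows with $r_i=\delta\{\theta-\hat\theta+(1-\tau)\mu_k\}$ on $I_k$ and $r_i=-\delta\tau\mu_k$ on $I_k'$. Next expand

$$
\hat V-1=(\|\xi\|^2-1)+2\xi^{\mathrm T}\zeta+\|\zeta\|^2+\{2(\xi+\zeta)^{\mathrm T}r+\|r\|^2\}.
$$

Split the first three terms over blocks. By (2), the summands of the second term may first be centered conditionally. The block sums have $L^2$ norms $O(\delta)$, $O(a\delta)$ and $O(a^2)$, respectively.

The vector $r$ is constant on each $I_k$ and each $I_k'$. The term in braces is therefore at most $C\delta^2$ times a sum of $C$ squares, in absolute value. Each is the square of a sum of $\xi_i$, of $\zeta_i$ or of $n^{1/2}|J_k|^{-1}(h^*-e_k)(X_i)$ over the labeled or unlabeled part of a block. These squares are detached and have bounded $L^2$ norms. Finally, (A1) handles $\Delta^2$.

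The remaining assertions follow from $|\tilde V-1|\le S^{-1}\sum_s(|\hat V_s-1|+\Delta_s^2)$ and by taking expectations in the expansion. ∎

The next lemma is a weighted form of the concentration argument in Stein's method (Chen et al., 2011).

**Lemma 3.** *Let Condition 1 hold. Let $G$ be a set of at least $n/(3K)$ labeled indices, and let $E_G$ integrate over those observations only. There is $c_0>0$ with the following property. If $U,R$ are square-integrable functions of the data and $\Gamma(R)\le c_0$ wherever $U\ne0$, then for every interval $J$,*

$$
E_G(U^2;W+R\in J)\le C(|J|+\delta)N,\qquad N=E_GU^2+\{E_GU^2\;E_G\Gamma(U)\}^{1/2}.
$$

*Proof.* Sums run over $G$, and expectations keep the other observations fixed. It suffices to treat $|J|=\delta$.

Let $t_i$ be $D_iW$ clipped to $[-\delta,\delta]$, and let $T=\sum_iE't_i$. For bounded $q$, use (A2) and $D_i(qU^2)=U^2D_iq+q^{(i)}D_i(U^2)$. The Cauchy–Schwarz inequality gives

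$$
\Big|E\Big(U^2\sum_it_iD_iq\Big)-2E(TqU^2)\Big|\le3\|q\|_\infty N. \tag{B2}
$$

First let $q$ be $T$ clipped to $[-1,1]$. Since $|D_iq|\le2\delta$ and $|T|\le1+Tq$, we obtain $E(|T|U^2)\le CN$.

Now put $F=W+R$, enlarge $J$ by $\delta$ on each side to $J^+$, and let $q=|J^+\cap(-\infty,F]|\le3\delta$. By (B2),

$$
E\Big(U^2\sum_it_iD_iq\Big)\le C\delta N. \tag{B3}
$$

Let $d_F$ be the distance from $F$ to $J^+$. There are two cases.

If $|D_iR|\le|D_iW|/2$, then $D_iF$ has the sign of $D_iW$ and at least half its size. Hence $t_iD_iq\ge t_i^21(F\in J)/2$.

Otherwise $|t_i|\le2|D_iR|$ and $|D_iF|\le3|D_iR|$. Then $|t_iD_iq|$ is bounded both by $6(D_iR)^2$ and by $3\delta^21(3|D_iR|\ge d_F)$.

In either case,

$$
t_iD_iq\ge\tfrac12t_i^21(F\in J)-C(D_iR)^2\min(1,\delta^2/d_F^2).
$$

Apply the Paley–Zygmund inequality to the difference of two copies of $\xi_i$. It shows that $\mathrm{pr}(|\xi_i-x|\ge c\delta)\ge c$ for all $x$. Therefore $\sum_iE't_i^2\ge c$ at every data point.

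Let $p^*$ be the supremum of $E(U^2;F\in J)$ over intervals of length $\delta$. Covering the line by such intervals gives $E\{U^2\min(1,\delta^2/d_F^2)\}\le Cp^*$. Thus (B3) yields $cp^*\le Cc_0p^*+C\delta N$. Choose $c_0$ small. ∎

**Lemma 4.** *Under $P_0$, consider linear learners indexed by $t$ that satisfy Condition 3 with $a\le1$. Suppose that their slopes are functions of $\mathcal R$ and $\vartheta=\omega W+t$, where $\omega>0$, with period $2\pi K$ in $\vartheta$. If $|\sin(\omega z)|=1$, then for some $t$,*

$$
\mathrm{err}(t)\le-\phi(z)\omega^{-1}\big|E\,e^{\mathrm i(\vartheta+\omega\tilde\Delta)}\big|+C(\nu+\omega^{-2}).
$$

*On the right, $\vartheta$ is uniform on $[0,2\pi K)$ and independent of $\mathcal R$.*

*Proof.* Draw $t$ uniformly from $[0,2\pi K)$. Then $W$, $\mathcal R$ and $\vartheta$ modulo $2\pi K$ are independent. Integrate first over $W$. By Lemma 2, replacing $\tilde V$ by $1$ costs $O(\nu)$, so

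$$
E\{e^{\mathrm it}\mathrm{err}(t)\}=E\Big\{e^{\mathrm i\vartheta}\int_{-z-\tilde\Delta}^{z-\tilde\Delta}e^{-\mathrm i\omega w}\phi(w)\,dw\Big\}+O(\nu).
$$

Integrating by parts twice, the integral equals

$$
2\phi(z)\omega^{-1}\sin(\omega z)e^{\mathrm i\omega\tilde\Delta}+O(\tilde\Delta^2+\omega^{-2}).
$$

The function $x\mapsto\Phi(z-x)-\Phi(-z-x)$ is smooth and even, so $E\,\mathrm{err}(t)=O(\nu)$. The mean of the negative part of $\mathrm{err}(t)$ is at least $[\,|E\{e^{\mathrm it}\mathrm{err}(t)\}|-E\,\mathrm{err}(t)]/2$, which proves the claim. ∎

The last lemma records the familiar oscillation of binomial coverage (Brown et al., 2001).

**Lemma 5.** *For $n\ge n_0$, there is a distribution satisfying Condition 1 for which the zero learner has $e_k=0$ and $|\mathrm{err}|\ge c\delta$, for all $K$ and $S$. The constants depend only on $\alpha$.*

*Proof.* Let $Y$ be Bernoulli$(p)$, rescaled to unit variance, and let $g^*$ be constant. The interval is the binomial Wald interval. Let $p_0=1/2+O(\delta)$ be its lower endpoint when the count is $\lfloor n/2\rfloor$. The coverage at $p_0$ exceeds its left limit by at least the probability of that count. By Stirling's formula, this probability is at least $2c\delta$. ∎

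### C. Proofs of the main results

#### Proof of Theorem 1

The learner satisfies Condition 3, since $E\{e_k(X)^4\}\le9a^4/16$ and $Y$ is independent of $X$. Its phases are $\vartheta_k=\vartheta/K-\omega H_k/(K-1)$. By (A3),

$$
\Delta=-a_1\sum_kT_k\cos\vartheta_k,\qquad a_1=\frac{(1-\tau)a}{2K^{1/2}},\qquad T_k=Z_{-k}(Z_k-Z_k').
$$

The $T_k$ are independent of the phases.

Expand the cosines into exponentials. Averaging over $\vartheta$ gives $E(e^{\mathrm i\vartheta}\Delta^j)=0$ for $0\le j<K$. For $j=K$, only the terms $\exp(-\mathrm i\sum_kj_k\vartheta_k)$ with $j_k\ge0$ and $\sum_kj_k=K$ survive. If every $j_k$ equals one, then $\sum_kj_kH_k=0$. Otherwise this sum is Gaussian with variance $K^{-1}\sum_k(j_k-1)^2\ge2/K$. Therefore

$$
E(e^{\mathrm i\vartheta}\Delta^K)=K!\,(-a_1/2)^KE\Big(\prod_kT_k\Big)+O(a^Ke^{-c\omega^2}).
$$

In the expansion of $\prod_k(Z_k\sum_{l\ne k}Z_l)$, a monomial has nonzero mean only if each $l$ is selected an odd number of times, and hence exactly once. Thus $E(\prod_kT_k)$ is $(K-1)^{-K/2}$ times the number of derangements of $K$ elements, which is positive. Taylor's theorem now gives

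$$
\big|E\,e^{\mathrm i(\vartheta+\omega\Delta)}\big|\ge(\omega a)^K(c-C\omega a-Ce^{-c\omega^2}).
$$

Fix a small $\epsilon>0$. For small $a$, choose $\omega\in[\epsilon/a,2\epsilon/a]$ with $|\sin(\omega z)|=1$. The last display is then bounded away from zero. Lemma 4 gives $\mathrm{err}\le-ca+C(a^2+\delta)$ for some $t$. Reduce $a_0$ to absorb the term in $a^2$. ∎

#### Proof of Theorem 2

*Part 1.* We first prove the upper bound. The coverage event differs from $\{|W|\le z\}$ only if

$$
\big||W|-z\big|\le|\Delta|+z|\hat V^{1/2}-1|.
$$

By Lemma 2 and the triangle inequality, the right side is at most $C(R_1+R_2)$, where

$$
R_1^2=(\|\xi\|^2-1)^2+\delta^2W^2+K^{-1}\sum_k\bar h_k^2,\qquad R_2^2=\Delta^2+\|\zeta\|^2+K^{-1}\sum_k\bar e_k^2.
$$

Here $\bar h_k$ and $\bar e_k$ are the averages of $h^*$ and $e_k$ over $J_k$.

Split the sums in the first two terms of $R_1^2$ into halves. This bounds $R_1^2$ by a sum of $1/3$-detached variables with total mean at most $CK/n$. By (A1), $R_2^2$ is bounded by a sum of detached variables with total mean at most $CKa^2$. For $x=\pm z$, Lemma 1 gives

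$$
\mathrm{pr}(|W-x|\le CR_1)\le C'(K/n)^{1/2},\qquad\mathrm{pr}(|W-x|\le CR_2)\le C'(K^{3/4}a+\delta).
$$

The second probability is also at most $C'(h+\delta+Ka^2/h^2)$ for every $h>0$; take $h=(Ka^2)^{1/3}$. Since $\mathrm{pr}(|W|\le z)=1-\alpha+O(\delta)$, the upper bound follows.

*Part 2.* We now construct the learner for the lower bound. By Lemma 5, it suffices to show that $\mathcal C(a,K)\ge c\psi-C\delta$.

Fix a small $\epsilon>0$, and put $\ell_0=\min(1,z/4)$ and $K_0=\max(10,\epsilon^{-4},\ell_0^{-2})$. For $K\le K_0$, the claim follows from Theorem 1 and monotonicity in $a$. Let $K>K_0$. After reducing $a$ if necessary, we may assume that

$$
\ell=\max\{K^{-1/2},(Ka^2)^{1/3}\}\le\ell_0,
$$

in which case $\psi=a(K/\ell)^{1/2}\le\ell$. Put $L=\epsilon^2\psi$ and $\omega=\epsilon/L$, so that $\omega\ell\ge1/\epsilon$. We may also assume $\delta\le\epsilon^2L$, since otherwise the claim is trivial. The constants below do not depend on $\epsilon$.

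Use $P_0$ with $d=3^K$. The learner indexed by $y\in[-\ell,\ell]$ works with $\check A_k=A_k-(z-y)/K$, whose sum is $u=W-z+y$. Without fold $k$ it can compute

$$
\frac K{K-1}\sum_{l\ne k}\check A_l=u+N_k,\qquad N_k=-\frac{KH_k}{K-1}\sim N\Big(0,\frac1{K-1}\Big).
$$

Divide the folds into groups $\mathcal K_1$ and $\mathcal K_2$, of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Let $\rho:\mathbb R\to[0,1]$ be smooth, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $k\in\mathcal K_b$, $b=1,2$, and $j\le d$, set

$$
w_k=\rho\Big(\frac{u+N_k}\ell\Big)\cos\Big(\omega\sum_{l\notin\mathcal K_b}\check A_l\Big),\qquad
\hat\beta_j^{(-k)}=\frac{L\,w_k}{(Kd)^{1/2}}\prod_{l\ne k}Z_{lj}.
$$

Condition 2 holds because $E\|\hat\beta^{(-k)}\|^2\le L^2\ell/K\le a^2$.

Let $\Pi=d^{-1/2}\sum_j\prod_lZ_{lj}$, and obtain $\Pi_k$ from it by replacing $Z_k$ with $Z_k'$. These $K+1$ variables are centered, uncorrelated and independent of the outcomes. Their fourth moments are at most $3+3^K/d=4$. By (A3),

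$$
\Delta(u)=-(1-\tau)\frac LK\sum_kw_k(\Pi-\Pi_k).
$$

From now on, expectations are over $\mathcal R$ with $u$ fixed. We have $E\Delta(u)=0$ and $\|\Delta(u)\|_4\le CL$. Also $\|e_k(X)\|_4\le CLK^{-1/2}$. Compare $\hat V^{1/2}$ with the sample standard deviation of the outcomes, using the triangle inequality in Lemma 2. This gives

$$
\|\hat V(u)^{1/2}-1\|_4\le C(\delta+LK^{-1/2})\le C\epsilon^2L. \tag{C1}
$$

*Part 3.* We compute the second moment. The two phases that occur in the $w_k$ add up to $\omega u$. Given any two of the $H_k$, the sum $\sum_{l\in\mathcal K_1}H_l$ is Gaussian with variance at least $(\lfloor K/2\rfloor-2)/(2K)\ge1/8$. The product formula for cosines therefore gives

$$
E\{\Delta(u)^2\}=(1-\tau)^2L^2\{v_0(u/\ell)+v_1(u/\ell)\cos(\omega u)+O(K^{-1}+e^{-\omega^2/4})\},
$$

where

$$
v_1(x)=K^{-2}\sum_{k\in\mathcal K_1,\,l\in\mathcal K_2}E\{\rho(x+N_k/\ell)\rho(x+N_l/\ell)\},
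$$

and $v_0$ is half the corresponding sum over ordered pairs in the same group. Both functions are bounded and have bounded derivatives. Since $\mathrm{var}(N_k/\ell)\le2$, we have $\int\rho v_1\ge c$.

Let $\chi(y)=\rho(y/\ell)\sin(\omega y)$. Integrating the oscillating terms by parts yields

$$
\int\chi'(u)E\{\Delta(u)^2\}\,du=(1-\tau)^2\epsilon L\ell\Big\{\tfrac12\int\rho v_1+O(\epsilon)\Big\}. \tag{C2}
$$

*Part 4.* We integrate the coverage error against $\chi$. Write $\mathrm{err}(y)=c_+(y)-c_-(y)$, with the unconditional probabilities

$$
c_+(y)=\mathrm{pr}(W+\Delta\le z\hat V^{1/2})-\Phi(z),\qquad c_-(y)=\mathrm{pr}(W+\Delta<-z\hat V^{1/2})-\Phi(-z).
$$

Put $R_\pm(u)=\Delta(u)\mp z\{\hat V(u)^{1/2}-1\}$. Since $W$ is independent of $\mathcal R$, Fubini's theorem gives

$$
\int\chi c_+=-\int E\int_0^{R_+(u)}\chi(u+s)\phi(z-s)\,ds\,du.
$$

For $|u|>2\ell$, the inner integral is bounded in absolute value by $2\ell\,1\{|R_+(u)|>|u|/2\}$. This range contributes $O(L^4/\ell^2)=O(\epsilon^2L\ell)$. For $|u|\le2\ell$, use

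$$
\chi(u+s)\phi(z-s)=\phi(z)\{\chi(u)+s\chi'(u)\}+O(|s|+\omega^2s^2).
$$

Together with (C1) and $E\Delta(u)=0$, this gives

$$
\int\chi c_+=-\tfrac12\phi(z)\int\chi'(u)E\{\Delta(u)^2\}\,du+O(\epsilon^2L\ell). \tag{C3}
$$

At the other endpoint, the same representation holds with $\chi$ shifted by $2z$, so

$$
\Big|\int\chi c_-\Big|\le\int_{|u+2z|\le2\ell}E|R_-(u)|\,du+C\epsilon^2L\ell.
$$

In this range, $w_k\ne0$ requires $|N_k|\ge z$. Chebyshev's inequality gives $\|\Delta(u)\|_2\le CLK^{-1/2}$, and hence $\int\chi c_-=O(\epsilon^2L\ell)$.

By (C2) and (C3), $|\int\chi\,\mathrm{err}|\ge c\epsilon L\ell$ for small $\epsilon$. Since $\int|\chi|\le2\ell$, some $y$ has $|\mathrm{err}(y)|\ge c\epsilon^3\psi/2$. ∎

#### Proof of Theorem 3

Put $\bar\Delta=E(\Delta_1\mid\text{data})$, $F=W+\bar\Delta$ and $\eta=\tilde\Delta-\bar\Delta$. Then $n^{1/2}(\tilde\theta-\theta)=F+\eta$. Parts 1–4 prove the upper bound and Parts 5–6 the lower bound. Throughout, $x=\pm z$.

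*Part 1.* We show that averaging damps the high-order components. For a fixed partition, let $\Delta^{(k)}=\sum_{i\in J_k}\zeta_i$. Its component on $Q$ vanishes unless $Q$ has exactly one index in $J_k$ and all its other indices are labeled. If $|Q|=j$, the expected number of folds with this property is at most $j\{1-1/(2K)\}^{j-1}$. By the Cauchy–Schwarz inequality,

$$
E\bar\Delta_Q^2\le j\{1-1/(2K)\}^{j-1}\sum_kE\{(\Delta^{(k)}_Q)^2\}.
$$

Summing over $Q$ gives

$$
\sum_jj^4\|\bar\Delta_{[j]}\|_2^2\le Ca^2,\qquad\bar\Delta_{[0]}=0. \tag{C4}
$$

Let $\Lambda=\Gamma(\bar\Delta)^{1/2}$, so that $E\Lambda^2\le Ca^2$. The variable $\Lambda$ is a norm of the differences $D_i\bar\Delta$. The triangle inequality for that norm gives

$$
E\Gamma(\Lambda)\le\tfrac14\sum_iE(D_i\bar\Delta)^2+\tfrac14\sum_{i\ne l}E(D_lD_i\bar\Delta)^2\le\sum_jj^2\|\bar\Delta_{[j]}\|_2^2\le Ca^2. \tag{C5}
$$

*Part 2.* We reduce the distribution of $F$ to a term linear in $\bar\Delta$. Let $f$ be the bounded solution of Stein's equation,

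$$
f'(w)-wf(w)=1(w\le x)-\Phi(x).
$$

The functions $f$, $f'$ and $wf(w)$ are bounded by one in absolute value (Chen et al., 2011, Lemma 2.3). Also, $wf(w)$ is Lipschitz with a constant depending on $x$, because Mills' ratio gives $f'(w)=O(w^{-2})$ at infinity. Thus, for any $U$,

$$
|D_if(U)-f'(U)D_iU|\le|D_iU|\{C\min(1,|D_iU|)+|D_i1(U>x)|\}. \tag{C6}
$$

Following a device of Shao & Zhang (2019), put $\sigma_i=|D_iW|D_iW$. These variables are independent, centered and antisymmetric. By (A2), for any $U$,

$$
\sum_iE\{\sigma_iD_i1(U>x)\}\le2\Big\|\sum_i\sigma_i\Big\|_2\le C\delta. \tag{C7}
$$

Take $U=F$ in (C6) and multiply by $|D_iW|$. The result is at most

$$
C\{(D_i\bar\Delta)^2+|D_iW|^3\}+\tfrac32\sigma_iD_i1(F>x).
$$

Indeed, if $|D_i\bar\Delta|\le|D_iW|/2$, then $D_iF$ has the sign of $D_iW$ and at most $3/2$ times its size. Otherwise both $|D_iW|$ and $|D_iF|$ are at most $3|D_i\bar\Delta|$. Hence

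$$
E\{Wf(F)\}=\tfrac12\sum_iE\{D_iW\,D_if(F)\}=E\{f'(F)\Gamma(W,F)\}+O(\nu).
$$

Moreover, $\Gamma(W)=(1+\|\xi\|^2)/2$ satisfies $\|\Gamma(W)-1\|_2\le C\delta$. Stein's equation now yields

$$
\mathrm{pr}(F\le x)-\Phi(x)=-E\{f'(F)\Gamma(W,\bar\Delta)\}-E\{\bar\Delta f(W)\}+O(\nu). \tag{C8}
$$

We next replace $f'(F)$ by $f'(W)$. Since $|\Gamma(W,\bar\Delta)|\le\Lambda\{1+|\Gamma(W)-1|\}$, the cost is at most

$$
C\nu+E(\Lambda;|W-x|\le|\bar\Delta|).
$$

For $h\ge\delta$, we have

$$
E(\Lambda^2;|W-x|\le h)\le Ca^2h,\qquad E(\bar\Delta^4;|W-x|\le h)\le Ca^4h.
$$

The first bound follows from Lemma 3 with $R=0$, together with (C5). The second follows from Jensen's inequality and Lemma 1(i) applied to $\Delta_B^4$. Apply the Cauchy–Schwarz inequality on shells with radii $h_l=2^l(a+\delta)$ to obtain

$$
E(\Lambda;|W-x|\le|\bar\Delta|)\le Cah_0+C\sum_{l\ge0}(a^2h_l)^{1/2}(a^4h_l^{-3})^{1/2}\le C\nu.
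$$

Finally, use (C6) with $U=W$. The difference between $E\{f'(W)\Gamma(W,\bar\Delta)\}$ and $E\Gamma\{f(W),\bar\Delta\}$ is bounded by

$$
C\sum_iE\{(D_i\bar\Delta)^2+(D_iW)^4+\sigma_iD_i1(W>x)\}\le C\nu.
$$

Thus (C8) becomes

$$
\mathrm{pr}(F\le x)-\Phi(x)=-\sum_j(1+j)E\{f(W)\bar\Delta_{[j]}\}+O(\nu). \tag{C9}
$$

*Part 3.* We bound the linear term. Put $j_0=\lceil1/a\rceil$. By (C4), the terms with $j>j_0$ contribute at most $Ca/j_0\le Ca^2$.

The sum $\sum_{j\le j_0}(1+j)\Delta^{(k)}_{[j]}$ has the form $\sum_{i\in J_k}\zeta_i^\circ$. Here $\zeta_i^\circ$ is defined as $\zeta_i$, with $e_k$ replaced by a linear combination of its Hoeffding components in the training data. This operation preserves centering and orthogonality to $\varepsilon$. Hence (2) holds for $\zeta^\circ$, and

$$
\sum_{i\in J_k}E(\zeta_i^\circ)^2\le(1+j_0)^2a^2\le C.
$$

Condition on the partition and the data outside $J_k$. Let $p=Ef'(W)$ and $p_i(v)=Ef'(W-\xi_i+v)$. The function $f'$ is Lipschitz apart from one jump. Applying the Berry–Esseen theorem to the remaining labeled observations in the fold gives $|p_i(v)-p|\le C(|v|+\delta)$. Since the $\zeta_i^\circ$ are centered, (2) gives

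$$
E\Big\{f(W)\sum_i\zeta_i^\circ\Big\}=\sum_iE\Big[\zeta_i^\circ\int_0^{\xi_i}\{p_i(v)-p\}\,dv\Big].
$$

After removing the conditioning, this is bounded in absolute value by $C\sum_iE\{|\zeta_i^\circ|(\xi_i^2+\delta|\xi_i|)\}\le C\delta$. Therefore

$$
|\mathrm{pr}(F\le x)-\Phi(x)|\le C\nu. \tag{C10}
$$

*Part 4.* We restore the partition noise and the estimated variance. The coverage event differs from $\{-z<F\le z\}$ only if $|F-x|\le|\eta|+z|\tilde V-1|$ for one of $x=\pm z$.

Let $\mathcal G=\{\Lambda^2\le c_0/4\}$, whose complement has probability at most $Ca^2$. Apply Lemma 3 with $R=\bar\Delta$ and $U=\min\{1,(2-2c_0^{-1/2}\Lambda)_+\}$. For a detached variable $T$ with associated set $G$, and for $h\ge\delta$, it gives

$$
E(T;|F-x|\le h,\mathcal G)\le Ch\,E\{T(1+\lambda_G)\},\qquad\lambda_G=\{E_G\Gamma(\Lambda)\}^{1/2}. \tag{C11}
$$

By (C5), $\|\lambda_G\|_2\le Ca$. Taking $T=1$ verifies the first hypothesis of Lemma 1(ii).

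Since $E(\eta^2\mid\text{data})\le S^{-1}E(\Delta_1^2\mid\text{data})$, taking $T=\Delta_B^2$ in (C11) gives

$$
E(\eta^2;|F-x|\le h,\mathcal G)\le Cha^2/S.
$$

Lemma 1(ii) then yields $\mathrm{pr}(|F-x|\le3|\eta|,\mathcal G)\le C(aS^{-1/2}+\delta)$.

By Lemma 2, $3z|\tilde V-1|$ is bounded by an average, over partitions, of sums of at most $C$ detached variables $T$ with $\|T\|_2\le C\nu$. Split each $T$ according to whether $\lambda_G\le1$ or $\lambda_G>1$. Call the resulting totals $R'$ and $R''$. Jensen's inequality and (C11) give

$$
E(R'^2;|F-x|\le h,\mathcal G)\le C\nu^2h,\qquad E(R'';|F-x|\le h,\mathcal G)\le Ca\nu h.
$$

By Lemma 1(ii), $\mathrm{pr}(|F-x|\le R',\mathcal G)\le C\nu$. For $R''$, apply Markov's inequality on the dyadic shells between $\nu$ and $1$:

$$
\mathrm{pr}(|F-x|\le R'',\mathcal G)\le C\nu+Ca\nu\log(4/\nu)+\mathrm{pr}(R''>1)\le C\nu.
$$

The last step uses $\nu\ge a^2$ and $ER''\le C\nu$. Combining these bounds with (C10) proves the upper bound.

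*Part 5.* We obtain the term $aS^{-1/2}$. Under $P_0$ with $d=1$, take

$$
\hat\beta^{(-1)}=\frac a2Z_2\cos\{\omega A_{-1}+(1-1/K)t\},\qquad\hat\beta^{(-2)}=\frac a2Z_1\cos(\omega A_1+t/K),
$$

and set the other slopes to zero. This learner satisfies Condition 3, and for $K=2$ it is the symmetric learner (3). We claim that

$$
\mathcal C_S(a,K)\ge caS^{-1/2}-C\nu. \tag{C12}
$$

We may assume that $aS^{-1/2}$ exceeds a large multiple of $\nu$. Then $a$ is small and $S\le a^{-2}\le n$. For a small fixed $\epsilon$, choose $\omega\in[\epsilon S^{1/2}/a,2\epsilon S^{1/2}/a]$ with $|\sin(\omega z)|=1$.

Let $\vartheta$ be uniform as in Lemma 4. In this part, $\bar\Delta$ is the average over all partitions with $\vartheta$, the residuals and the covariates held fixed. The two phases are $(1-1/K)\vartheta-\omega H_1$ and $\vartheta/K+\omega H_1$, and they add up to $\vartheta$. With $a_1$ as in the proof of Theorem 1, the product formula for cosines gives

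$$
E(e^{\mathrm i\vartheta}\Delta_1^2)=a_1^2/2+O(a^2e^{-c\omega^2}).
$$

For two independent partitions, let $no$ be the size of the overlap between their first labeled folds. Given the partitions, the sum and difference of their values of $H_1$ are Gaussian with variances

$$
2\{K^{-1}-K^{-2}\pm(o-K^{-2})\}.
$$

By Hoeffding's inequality for sampling without replacement, both variances are at least $1/(2K)$, except with probability $2e^{-cn}$. Consequently,

$$
E\bar\Delta^2=E(\Delta_1\Delta_2)\le Ca^2(e^{-c\omega^2}+e^{-cn}),
$$

so that $\omega\|\bar\Delta\|_2\to0$ as $a\to0$, uniformly in the range considered.

The variable $\eta$ is an average of $S$ conditionally independent centered variables. Hence

$$
E(e^{\mathrm i\vartheta}\eta)=0,\qquad E(e^{\mathrm i\vartheta}\eta^2)=S^{-1}E\{e^{\mathrm i\vartheta}(\Delta_1^2-\bar\Delta^2)\},\qquad\|\eta\|_4\le CaS^{-1/2}.
$$

Taylor's theorem gives $|E\,e^{\mathrm i(\vartheta+\omega\tilde\Delta)}|\ge c\epsilon^2-C\epsilon^3-o(1)$. Lemma 4 now proves (C12).

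*Part 6.* We obtain the term $a^2$. Under $P_0$ with $d=2$, let $\hat\beta^{(-k)}=(a/3)\mathsf JZ_{-k}$, where $\mathsf J$ is rotation through a right angle. This learner is symmetric and satisfies Condition 3. Put $v=E\|\hat\beta^{(-k)}\|^2=2a^2/9$.

Since $\mathsf J$ is antisymmetric, $\sum_{k\ne l}Z_k^{\mathrm T}\mathsf JZ_l=0$. Only the terms in $Z_k'$ remain in (A3), so

$$
E\tilde\Delta^2\le E\Delta_1^2=\tau(1-\tau)v.
$$

By Lemma 2, $E\tilde V\ge1+(1-\tau)v-C\delta^2$.

The pair $(\tilde\Delta,\tilde V)$ is independent of $W$. Expanding the conditional coverage $\Phi(z\tilde V^{1/2}-\tilde\Delta)-\Phi(-z\tilde V^{1/2}-\tilde\Delta)$ gives

$$
\mathrm{err}=z\phi(z)E(\tilde V-1-\tilde\Delta^2)+O[E\{(\tilde V-1)^2+\tilde\Delta^4\}]\ge z\phi(z)(1-\tau)^2v-C(a^4+\delta^2).
$$

By monotonicity in $a$, it follows that $\mathcal C_S(a,K)\ge ca^2-C\delta$ for all $a\le1$.

A suitable positive combination of this bound, (C12) and Lemma 5 proves the lower bound. For $K=2$, all the learners used are symmetric. For $S=1$, Theorem 1 may replace (C12). ∎

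#### Proof of Proposition 1

We have $E\{e_k(X)^4\}=a^4/3$, so Condition 3 holds. The variable $U=(Z_1+Z_2)/2^{1/2}$ is the same for every partition. Let $U_s=(Z_1-Z_2)/2^{1/2}$ for partition $s$. Since $m/n\to\infty$, (A3) gives

$$
\Delta_s=\frac a6W(U^2-U_s^2)+o_P(1).
$$

Given the partitions, $(W,U,U_1,\dots,U_S)$ is Gaussian, and its covariance matrix converges in probability to the identity. The centered and scaled median estimator is therefore

$$
W(1+aT/6)+o_P(1),\qquad T=U^2-\operatorname{med}_sU_s^2.
$$

In the limit, $T$ is independent of $W$ and has mean $1-q_S$.

By the expansion in Lemma 2, $\hat V_s$ equals one plus the average of the two squared slopes, up to $o_P(1)$. The median variance estimate is thus at most $1+a^2N+o_P(1)$. Here $N$ is a polynomial in finitely many standard Gaussian variables and has bounded fourth moment. Markov's inequality gives $\mathrm{pr}(a^2N>a^{3/2})=O(a^2)$. The upper limit of the coverage is consequently at most

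$$
E\Big[2\Phi\Big\{\frac{z(1+a^{3/2})}{|1+aT/6|}\Big\}-1\Big]+O(a^2)=1-\alpha-\tfrac13z\phi(z)(1-q_S)a+O(a^{3/2}).\qquad∎
$$

## References

Bayle, P., Bayle, A., Janson, L. & Mackey, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Info. Proces. Syst.* **33**.

Bentkus, V., Jing, B.-Y. & Zhou, W. (2009). On normal approximations to U-statistics. *Ann. Prob.* **37**, 2174–99.

Brown, L. D., Cai, T. T. & DasGupta, A. (2001). Interval estimation for a binomial proportion. *Statist. Sci.* **16**, 101–33.

Chen, L. H. Y., Goldstein, L. & Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chen, L. H. Y. & Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13**, 581–99.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Economet. J.* **21**, C1–68.

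Chernozhukov, V., Newey, W. K. & Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika* **110**, 257–64.

Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Shao, Q.-M. & Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Prob.* **47**, 61–108.

Velez, A. (2026). Debiased machine learning with many cross-fitting folds. arXiv:2411.01864.

Zhang, Y. & Bradic, J. (2022). High-dimensional semi-supervised learning: in search of optimal inference of the mean. *Biometrika* **109**, 387–403.

arXiv:2612.42377. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels.

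arXiv:2612.43100. One more fit can eliminate variance overestimation in cross-validated model comparison.
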